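# Optimal growth exponents in maximum norm bounds for finite element states of non-monotone semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piecewise linear Galerkin approximation, on quasi-uniform meshes, of a semilinear elliptic equation with Lipschitz diffusion coefficients, a convection field in $L^{\bar p}$, $\bar p>n$, and a non-decreasing nonlinearity $f(x,y)$. The maximum of the exact state grows at most linearly with the control. We ask how the maximum of a discrete state grows, uniformly in the mesh size, with the $L^2$-norms of the control and of that state. In dimension two the growth is linear. In dimension three it can be superlinear. We prove a bound with exponent $3/2$ if $f(\cdot,\pm1)\in L^2$. For a bounded coefficient $a_0\ge0$, the exponent improves to $8/7$ for $a_0(x)y^3$ and to $1$ for $a_0(x)e^y$. If the convection field is bounded, then on every quasi-uniform family of meshes there are nonlinearities in the respective classes for which $3/2$ and $8/7$ cannot be lowered. In that case we also determine, up to logarithms, how the bound depends on a linear reaction coefficient. No angle condition is used.

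**Mathematics Subject Classification** 65N30 · 65N12 · 35J61 · 49M25

## 1 Introduction

This paper deals with the discrete states of the optimal control problem

$$\text{(P)}\qquad \min_{u\in U_{\rm ad}}\mathcal J(y_u,u),\qquad \mathcal J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 .$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, $y_d\in L^2(\Omega)$, $\nu>0$, the set $U_{\rm ad}\subset L^2(\Omega)$ is defined by constant, possibly infinite, pointwise bounds, and $y_u$ solves

$$Ay+b(x)\cdot\nabla y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The function $f$ is non-decreasing in $y$, but the convection term can destroy monotonicity and coercivity. Still, comparison with the linear equation gives

$$\|y_u\|_{L^\infty(\Omega)}\le C\|u-f(\cdot,0)\|_{L^2(\Omega)} \tag{1.2}$$

with $C$ independent of $f$; see [4] and [5, Remark 3.3].

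The finite element approximation of (P) was analyzed by Casas, Mateos and Rösch [5]. No discrete counterpart of (1.2) is available there. For this reason they truncate $f$ and work with a bounded branch of discrete states, for mesh sizes below a threshold that depends on $f$ and on the size of the control. For discrete optimal states they obtain an $H^1$-bound, and they prove boundedness only for the limit. This suggests the following question. *How large can the maximum of a discrete state $y_h$ be, on any mesh of the family, in terms of*

$$X=\|u-f(\cdot,0)\|_{L^2(\Omega)}+\|y_h\|_{L^2(\Omega)}\ ?$$

This is the quantity that the cost functional controls. Its second term replaces the missing coercivity and can be omitted for coercive operators.

Under the assumptions of Sect. 2 we obtain the following bounds. They hold for every $h$ and every discrete solution. Throughout, $a_0\ge0$.

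| $n$ | Nonlinearity | Bound for the maximum norm of $y_h$ |
|---|---|---|
| 2 | arbitrary | $CX$ |
| 3 | $f(\cdot,\pm1)\in L^2(\Omega)$ | $C_f(1+X)^{3/2}$ |
| 3 | $a_0\lvert y\rvert^{m-1}y$, $m>1$, $a_0\in L^\infty(\Omega)$ | $C_f(1+X)^{(3m+7)/(2m+8)}$ |
| 3 | $a_0e^y$ with $a_0\in L^\infty(\Omega)$, or $f$ independent of $x$ | $C_f(1+X)$ |
| 3 | $a_0y$, $a_0\in L^p(\Omega)$, $1\le p\le\infty$ | $C(1+h^{2-3/p}\lVert a_0\rVert_{L^p(\Omega)})^{1/6}X$ |

The first line is proved in Sect. 3 and the others in Sect. 4. In Sect. 5 we show, for bounded $b$, that the exponents $3/2$, $(3m+7)/(2m+8)$ and $1/6$ are optimal in their classes on every quasi-uniform family of meshes, acute or not. In the nonlinear examples $f$ is fixed, while $h\to0$ and the control grows. Thus, of the two model nonlinearities of [5], the exponential preserves the linear growth in (1.2) and the odd powers need not. We also find a fixed linear problem, with $a_0\in L^p(\Omega)$ for all $p<3/2$, whose solution is bounded and whose Galerkin approximations are not. In Sect. 6 we return to (P). Unrestricted uniqueness of discrete states is not addressed.

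Let us comment on earlier work. Maximum principles and uniform bounds for discrete solutions are known under angle conditions [2, 6, 7, 8]. If the reaction term is integrated exactly, the usual maximum principle also requires it to be small relative to $h^{-2}$ [2]. Without angle conditions, uniform bounds for semilinear equations have been obtained through convergence to the exact solution [3, 5, 14] or under growth restrictions on $f$ [1]. The closest result is due to Vexler [14, Corollary 4.3]. For $A=-\Delta$, $b=0$ and a large class of continuous monotone nonlinearities, he proves $\|y_h\|_{L^\infty(\Omega)}\le2\|y_u\|_{L^\infty(\Omega)}$ for $h<h_0$, where $h_0$ depends on $f$ and $u$. Our examples show that for $n=3$ such an $h_0$ cannot in general be independent of $u$, whatever constant replaces the factor 2. Singularly perturbed problems in dimensions one and two were treated in [12]. We are not aware of earlier results on superlinear growth.

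Several of our tools are classical: Stampacchia's truncation [13], Widman's hole filling [15], regularized weights [10], superapproximation [11], and testing with the solution multiplied by a fundamental solution, as in the work of Maz'ya [9]. The main new point is the analysis of the elements on which $y_h$ changes sign.

NOTATION: We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $s^\pm=\max\{\pm s,0\}$, and $|E|$ and $\chi_E$ for the measure and the characteristic function of a set $E$. The positive constants $c,C$ may depend on $\Omega$, $A$, $b$ and the quasi-uniformity constant. They do not depend on $h$ or $u$, and dependence on $f$ is indicated by a subscript.

## 2 Preliminary results

**Assumption 1** $\Omega$ is a convex polygon or polyhedron, and $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$, where $a_{ij}\in C^{0,1}(\bar\Omega)$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ with $\Lambda>0$. Moreover, $b\in L^{\bar p}(\Omega)^n$ with $n<\bar p<\infty$, and $\operatorname{div}b\in L^2(\Omega)$.

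**Assumption 2** $f$ is a Carathéodory function, non-decreasing in its second variable, with $f(\cdot,0)\in L^2(\Omega)$ and $f(\cdot,s)\in L^1(\Omega)$ for all $s\in\mathbb R$.

Both assumptions hold throughout. The first one is that of [5], except that we exclude the limit case $\bar p=n=3$. The second one is weaker than its counterpart in [5]. We denote by $S(x)$ the symmetric part of $(a_{ij}(x))$. The form

$$a(y,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_iy\,\partial_jz+(b\cdot\nabla y)z\Big)dx$$

satisfies Gårding's inequality $a(z,z)\ge\frac\Lambda4\|\nabla z\|_2^2-C\|z\|_2^2$ on $H_0^1(\Omega)$; see [4, Lemma 2.1].

Let $\{\mathcal T_h\}$ be a quasi-uniform family of conforming triangulations: each element is a closed simplex of diameter at most $h$ containing a ball of radius $ch$. Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $x_i$ the interior nodes, $e_i$ the nodal basis and $I_h$ the nodal interpolation operator. For $z\in Y_h$ we put $z_i=z(x_i)$. A *discrete state* for $u\in L^2(\Omega)$ is any $y_h\in Y_h$ such that

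$$a(y_h,z)+\int_\Omega f(x,y_h)z\,dx=\int_\Omega uz\,dx\quad\forall z\in Y_h. \tag{2.1}$$

With $y=y_h$, $g=f(\cdot,y_h)-f(\cdot,0)\in L^1(\Omega)$ and $v=u-f(\cdot,0)\in L^2(\Omega)$, we have

$$a(y,z)+\int_\Omega gz\,dx=\int_\Omega vz\,dx\quad\forall z\in Y_h,\qquad gy\ge0,\qquad g=0\text{ where }y=0, \tag{2.2}$$

and $X=\|v\|_2+\|y\|_2$. Most of our arguments use only (2.2). Taking $z=y$ gives

$$\|\nabla y\|_2\le CX. \tag{2.3}$$

An element $T$ is *cut* if $y$ takes both positive and negative values on it. A *cut node* is an interior node of a cut element. If $z_i=\vartheta_iy_i$ with $\vartheta_i>0$, then $gz\ge0$ on every element that is not cut. On a cut element, $m_T:=\max_T|y|\le h|\nabla y_{|T}|$. Hence, for $n=3$, $T$ cut and $\tau>0$,

$$h\,m_T^2\le C\int_T|\nabla y|^2dx,\qquad|\{x\in T:|y(x)|\le\tau m_T\}|\le C\tau h^3, \tag{2.4}$$

because the last set lies in a slab of width $2\tau h$.

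## 3 The estimate in dimension two

**Theorem 3.1** *If $n=2$, every discrete state satisfies $\|y_h\|_\infty\le CX$.*

*Proof* By scaling, $\operatorname{osc}_Ty\le C_0\|\nabla y\|_{L^2(T)}$ for every triangle. Let $t\ge t_0:=C_0\|\nabla y\|_2$. Denote by $\Omega_t$ the union of the triangles with $\max_Ty>t$, and set $E(t)=\int_{\Omega_t}|\nabla y|^2dx$. Then $y>0$, and hence $g\ge0$, in $\Omega_t$.

The function $z=I_h(y-t)^+\in Y_h$ is non-negative, vanishes outside $\Omega_t$, and satisfies $|\nabla z|\le C|\nabla y|$. The embedding $W_0^{1,2r/(r+2)}(\Omega)\subset L^r(\Omega)$ and Hölder's inequality give

$$\|z\|_r\le C_r|\Omega_t|^{1/r}E(t)^{1/2},\qquad2\le r<\infty. \tag{3.1}$$

In particular, $\Omega_t$ is empty if $E(t)=0$.

Put $t'=t+\kappa E(t)^{1/2}$ with $\kappa\ge2C_0$. In $\Omega_{t'}$ we have $z=y-t\ge\frac\kappa2E(t)^{1/2}$. By (3.1) with $r=2$, we can therefore fix $\kappa$ so that

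$$|\Omega_{t'}|\le\tfrac12|\Omega_t|. \tag{3.2}$$

Now let $1/r=1/2-1/\bar p$. By (2.3), $\int_\Omega(v-b\cdot\nabla y)z\,dx\le CX\|z\|_r$. Testing (2.2) with $z$ and using $gz\ge0$, we obtain

$$\Lambda E(t')\le C_1\big(E(t)-E(t')\big)+CX|\Omega_t|^{1/r}E(t)^{1/2}.$$

We add $C_1E(t')$ to both sides and apply Young's inequality. This yields a constant $\mu<1$ such that

$$E(t')\le\mu E(t)+CX^2|\Omega_t|^{2/r}. \tag{3.3}$$

Define $t_{k+1}=t_k+\kappa E(t_k)^{1/2}$. By (3.2) and (3.3), $|\Omega_{t_k}|\le2^{-k}|\Omega|$ and $E(t_k)\le C\mu_1^kX^2$ for some $\mu_1<1$. Hence $t_k$ increases to a limit $t_\infty\le CX$, and $\Omega_{t_\infty}$ is empty. Thus $y\le CX$. The same argument applies to $-y$. □

Only shape regularity of the meshes and boundedness and ellipticity of $(a_{ij})$ were needed in this proof.

## 4 Estimates in dimension three

In this section $n=3$ and $y\in Y_h$ satisfies (2.2) with $X>0$. The oscillation of $y$ on an element is no longer bounded by its energy, so we use weights instead of truncations. Fix $\bar x\in\bar\Omega$. For $\rho\ge h$ set $\varepsilon=h/\rho$ and

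$$\theta(x)=\big(\rho^2+S(\bar x)^{-1}(x-\bar x)\cdot(x-\bar x)\big)^{-1/2},\qquad Q(\rho)=\int_\Omega\big(\theta|\nabla y|^2+\rho^2\theta^5y^2\big)dx.$$

Direct computation gives

$$\rho\theta\le1,\quad|x-\bar x|\theta\le C,\quad|\nabla\theta|\le C\theta^2,\quad|\nabla^2\theta|\le C\theta^3,\quad-\operatorname{div}(S(\bar x)\nabla\theta)=3\rho^2\theta^5. \tag{4.1}$$

With $\theta_T=\max_T\theta$, it follows that

$$\operatorname{osc}_T\log\theta\le Ch\theta_T\le C\varepsilon. \tag{4.2}$$

In particular, the values of $\theta$ on neighbouring elements are comparable.

**Lemma 4.1** *We have*

$$|y(\bar x)|^2\le C\varepsilon^{-1}Q(\rho). \tag{4.3}$$

*Moreover, there is a constant $\eta\in(0,1)$ with the following property. Let $\varepsilon\le\eta$ and $z=\sum_i\vartheta_iy_ie_i$, where $|\vartheta_i-\theta(x_i)|\le\eta\,\theta(x_i)$ at the cut nodes and $\vartheta_i=\theta(x_i)$ at the other nodes. Then*

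$$c\,Q(\rho)\le CX^2-\sum_{T\ \mathrm{cut}}\int_Tgz\,dx. \tag{4.4}$$

*Proof* Write $Q=Q(\rho)$. Sobolev's inequality and (4.1) give $\|\rho\theta^2y\|_6^2\le C\rho^{-1}Q$. On an element $T\ni\bar x$ we have $\rho\theta^2\ge c/\rho$. By an inverse inequality,

$$|y(\bar x)|^2\le Ch^{-1}\|y\|_{L^6(T)}^2\le C\rho h^{-1}Q,$$

which is (4.3). We prove (4.4) in three steps.

*Step 1. Lower order terms.* For $0\le\gamma<1$ we have $\operatorname{div}(\theta^{\gamma+2}(x-\bar x))\ge(1-\gamma)\theta^{\gamma+2}$. Multiplying by $y^2$ and integrating by parts gives a weighted Hardy inequality. Together with the inequalities of Sobolev and Hölder and with (2.3), it yields

$$\|\theta^{1+\gamma/2}y\|_2+\|\theta^{\gamma/2}y\|_6\le C_\gamma\|\theta^{\gamma/2}\nabla y\|_2\le C_\gamma Q^{\gamma/2}X^{1-\gamma}. \tag{4.5}$$

On each element, $|z|\le2\theta_T\max_T|y|$. Equivalence of norms on affine functions and (4.5) with $\gamma=0$ give $\|z\|_2\le C\|\theta y\|_2\le CX$. Thus $|\int_\Omega vz\,dx|\le CX^2$.

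Since $\bar p>3$ and $\theta\le C/|x-\bar x|$, we can fix $\gamma<1$ such that $\|\theta^{(1-\gamma)/2}b\|_3\le C$. Then

$$\int_\Omega|b||\nabla y||z|\,dx\le\|\theta^{1/2}\nabla y\|_2\,\|\theta^{(1-\gamma)/2}b\|_3\,\|\theta^{\gamma/2-1}z\|_6\le CQ^{(1+\gamma)/2}X^{1-\gamma}.$$

*Step 2. The principal part tested with $\theta y$.* By (4.1),

$$\int_\Omega y\sum_{i,j}a_{ij}(\bar x)\partial_iy\,\partial_j\theta\,dx=\frac32\int_\Omega\rho^2\theta^5y^2dx.$$

Replacing $a_{ij}(\bar x)$ by $a_{ij}(x)$ changes the left-hand side by at most $C\|\theta y\|_2\|\nabla y\|_2\le CX^2$. Therefore

$$\int_\Omega\sum_{i,j}a_{ij}\partial_iy\,\partial_j(\theta y)\,dx\ge\min\{\Lambda,1\}\,Q-CX^2.$$

*Step 3. Replacement of $\theta y$ by $z$.* On an element, $\max_T|y|\le|y|+h|\nabla y|$. The interpolation error estimate in $W^{1,\infty}(T)$ then gives, pointwise,

$$|\nabla(\theta y-I_h(\theta y))|\le Ch(\theta^2|\nabla y|+\theta^3|y|)\le C\eta(\theta|\nabla y|+\rho\theta^3|y|).$$

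The difference $z-I_h(\theta y)$ is the sum of $(\vartheta_i-\theta(x_i))y_ie_i$ over the cut nodes. For such a node, (2.4) implies

$$|\vartheta_i-\theta(x_i)|\,|y_i|\int_\Omega|\nabla y||\nabla e_i|\,dx\le C\eta\int_{\operatorname{supp}e_i}\theta|\nabla y|^2dx.$$

Altogether, $\int_\Omega|\nabla y||\nabla(z-\theta y)|\,dx\le C\eta Q$.

For small $\eta$, the three steps and Young's inequality give $a(y,z)\ge cQ-CX^2$. Now (4.4) follows from (2.2), because $gz\ge0$ on the elements that are not cut. □

It remains to control the reaction term on the cut elements. The next theorem is our main estimate.

**Theorem 4.2** *Let $M>0$, $1\le p\le\infty$ and $\phi\in L^p(\Omega)$. Suppose that $|g|\le\phi|y|$ almost everywhere in $\{|y|\le M\}$, and put $D=h^{2-3/p}\|\phi\|_p$. Then*

$$\|y\|_\infty\le CX\min\Big\{h^{-1/2},\ 1+\Big(\frac XM\Big)^{1/2}+D^{1/6}\Big\}, \tag{4.6}$$

*with $C$ independent of $g$, $M$ and $\phi$.*

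*Proof* The first bound follows from $\|y\|_\infty\le Ch^{-1/2}\|y\|_6$ and (2.3). For the second, we make the weight constant on certain exceptional elements.

*Step 1. The modified weight.* By (4.2), there is $C_1$ with $\exp(\operatorname{osc}_T\log\theta)\le1+C_1\varepsilon$ for all $T$. Let $\delta>0$ be a constant to be fixed in Step 2, and assume $\varepsilon\le\eta$ and $\varepsilon^3D\le\delta$. Put $D_T=h^{2-3/p}\|\phi\|_{L^p(T)}$. We call a cut element *exceptional* if

$$\text{(a)}\ \ C_1\varepsilon m_T>M\qquad\text{or}\qquad\text{(b)}\ \ \varepsilon^{3-1/p}D_T>\delta.$$

Let $\mathcal I\subset\mathbb R$ be the union of the intervals $(\log\theta)(T)$ over the exceptional elements. In case (a), (2.4) gives

$$h\theta_T\le C\varepsilon^2M^{-2}\int_T\theta|\nabla y|^2dx.$$

Case (b) does not occur if $p=\infty$. If $p<\infty$, then $\sum_TD_T^p=D^p$, so (b) occurs for at most $\varepsilon^{-1}(\varepsilon^3D/\delta)^p\le\varepsilon^2D/\delta$ elements. From (4.2) we get

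$$|\mathcal I|\le C\varepsilon^2M^{-2}Q(\rho)+C\varepsilon^3D/\delta. \tag{4.7}$$

Define

$$\Phi(s)=s-|\mathcal I\cap(-\infty,s)|,\qquad\tilde\theta=\exp\Phi(\log\theta).$$

The function $\Phi$ has Lipschitz constant one and is constant on every interval contained in $\mathcal I$. Thus $\tilde\theta$ is constant on each exceptional element, and

$$(1-|\mathcal I|)\theta\le\tilde\theta\le\theta,\qquad\max_T\tilde\theta\le(1+C_1\varepsilon)\min_T\tilde\theta\quad\forall T\in\mathcal T_h.$$

If $|\mathcal I|\le\eta$, Lemma 4.1 applies with $\vartheta_i=\tilde\theta(x_i)$ at the cut nodes. Let $z$ be the corresponding test function.

*Step 2. The reaction term.* On an exceptional element $z$ is a positive multiple of $y$, so $gz\ge0$. Let $T$ be any other cut element and $\vartheta_T=\min_T\tilde\theta$. Then $|z-\vartheta_Ty|\le C_1\varepsilon\vartheta_Tm_T$ on $T$. At a point where $gz<0$, the values of $y$ and $z$ have opposite signs, and consequently

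$$|y|\le C_1\varepsilon m_T\le M,\qquad|z|\le C_1\varepsilon\vartheta_Tm_T.$$

By (2.4), these points form a set of measure at most $C\varepsilon h^3$. Hölder's inequality and (2.4) give

$$-\int_Tgz\,dx\le C\varepsilon^2\vartheta_Tm_T^2\|\phi\|_{L^p(T)}(\varepsilon h^3)^{1-1/p}=C\varepsilon^{3-1/p}D_T\,\vartheta_T\,hm_T^2\le C\delta\int_T\theta|\nabla y|^2dx.$$

We fix $\delta$ so that the sum of these terms is absorbed by the left-hand side of (4.4). In view of (4.7), there are constants $\delta_1,C_2>0$ such that

$$\varepsilon\le\eta,\quad\varepsilon^3D\le\delta_1,\quad\varepsilon^2Q(\rho)\le\delta_1M^2\quad\Longrightarrow\quad Q(\rho)\le C_2X^2. \tag{4.8}$$

*Step 3. Induction on the scale.* Let $\rho_*=\kappa h(1+X/M+D^{1/3})$. We fix the constant $\kappa$ so large that every $\rho\ge\rho_*$ satisfies the first two conditions in (4.8), as well as $8C_2\varepsilon^2X^2\le\delta_1M^2$.

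The definition of $Q$ gives $Q(\rho)\le8Q(2\rho)$. Hence, for $\rho\ge\rho_*$, (4.8) shows that $Q(2\rho)\le C_2X^2$ implies $Q(\rho)\le C_2X^2$. Since $Q(\rho)\to0$ as $\rho\to\infty$, downward induction along $2^k\rho_*$ yields $Q(\rho_*)\le C_2X^2$. As $\bar x$ is arbitrary, (4.3) completes the proof. □

**Corollary 4.3** *Let $n=3$ and let $y_h$ be a discrete state.*

1. *If $f(\cdot,\pm1)\in L^2(\Omega)$, then*
$$\|y_h\|_\infty\le C\big(1+X+\|f(\cdot,1)-f(\cdot,-1)\|_2\big)^{3/2}.$$
2. *If $|f(x,s)-f(x,0)|\le C_f(|s|+|s|^m)$ with $m>1$, then*
$$\|y_h\|_\infty\le C_f'(1+X)^{\sigma_m},\qquad\sigma_m=\frac{3m+7}{2m+8}.$$
3. *If $f(x,s)=a_0(x)s$ with $0\le a_0\in L^p(\Omega)$, $1\le p\le\infty$, then*
$$\|y_h\|_\infty\le C\big(1+h^{2-3/p}\|a_0\|_p\big)^{1/6}X.$$

*Proof* For the first statement, move $g\chi_{\{|y|\le1\}}$ to the right-hand side of (2.2) and apply Theorem 4.2 with $M=1$ and $\phi=0$. For the third, take $\phi=a_0$ and let $M\to\infty$.

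For the second, take $M=(1+X)^{5/(m+4)}$ and $L=(1+X)/M\ge1$, so that $M^{m-1}=L^5$. Theorem 4.2 applies with $p=\infty$ and $\phi=2C_fL^5$. If $h\ge1/L$, then $h^{-1/2}\le L^{1/2}$. Otherwise $D\le2C_fL^3$. In both cases $\|y_h\|_\infty\le C_f'(1+X)L^{1/2}=C_f'(1+X)^{\sigma_m}$. □

Next we give two situations in which the growth is linear, however fast $f$ increases.

**Theorem 4.4** *Let $n=3$ and let $y_h$ be a discrete state.*

1. *If $f(x,s)-f(x,0)\ge-\phi(x)$ for all $s$, with $\phi\in L^2(\Omega)$, then $\|y_h\|_\infty\le C(X+\|\phi\|_2)$.*
2. *If $f(x,s)=a_0(x)F(s)$ with $\kappa^{-1}\le a_0\le\kappa$, then $\|y_h\|_\infty\le C_\kappa X$, with $C_\kappa$ independent of $F$.*

*Proof* By Lemma 4.1, it suffices to find, for a fixed small $\varepsilon$, an admissible $z$ such that $\int_Tgz\,dx\ge0$ on every cut element.

In the first case we replace $(g,v)$ by $(g^+,v+g^-)$. This preserves (2.2) and increases $X$ by at most $\|\phi\|_2$, so we may assume $g\ge0$. At the cut nodes we choose $\vartheta_i=(1+\eta\operatorname{sign}y_i)\theta(x_i)$. For small $\varepsilon$, (4.2) shows that $z\ge\theta_Ty$ at all vertices of a cut element $T$. Hence $gz\ge\theta_Tgy\ge0$ on $T$.

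In the second case we take $z=I_h(\theta y)$. Let $T$ be cut, $m_+=\max_Ty$, and $T_t=T\cap\{y>t\}$ for $0\le t<m_+$. On $T_t$,

$$|z-\theta_Ty|\le C\varepsilon\theta_T\sum_i|y_i|e_i=C\varepsilon\theta_T\Big(2\sum_iy_i^+e_i-y\Big)\le2C\varepsilon\theta_Tm_+.$$

The set $T_t$ is convex and contains a vertex where $y=m_+$. On its image under the homothety of ratio $1/2$ about that vertex we have $y\ge m_+/2$. Thus $\int_{T_t}y\,dx\ge m_+|T_t|/16$, and

$$\int_{T_t}a_0z\,dx\ge\theta_Tm_+|T_t|\Big(\frac1{16\kappa}-2C\kappa\varepsilon\Big)\ge0$$

for small $\varepsilon$. Integration with respect to $dF(t)$ gives $\int_{T\cap\{y>0\}}gz\,dx\ge0$. The set $T\cap\{y<0\}$ is treated in the same way. □

**Remark 4.5** Suppose that the nonlinear term in (2.1) is lumped, that is, replaced by $\sum_iz_i\int_\Omega f(x,y_i)e_i\,dx$. After subtracting $\int_\Omega f(x,0)z\,dx$, this expression is non-negative for $z=y$ and for $z=I_h(\theta y)$. The proof of Lemma 4.1 then gives $\|y_h\|_\infty\le CX$ for every $f$, without any angle condition.

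## 5 Optimality of the estimates

In this section $n=3$, $b\in L^\infty(\Omega)^3$, and the quasi-uniform family of meshes is arbitrary.

The idea of the construction is as follows. A strong reaction concentrated near a plane that crosses an element fixes the ratios of the four nodal values. Along a chain of about $L$ such elements, only one degree of freedom remains. We choose the ratios so that a fixed fraction of its energy is carried by a few nodes, where the values are then amplified by $\sqrt L$. We begin with a lemma on a single element.

**Lemma 5.1** *Let $W$ be affine on a tetrahedron $T$, with vertex values $w_i$ of both signs such that $0<\mu\le|w_i|\le6\mu$. Let $z$ be affine with vertex values $\zeta_iw_i$. Put $d=\max\zeta_i-\min\zeta_i$, and let $\zeta_*\le\min\zeta_i$ and $0<\tau\le1/400$. Then there is a set $E\subset T$ with $|E|\ge c\tau|T|$ on which*

$$\tau\mu<|W|<2\tau\mu,\qquad z\operatorname{sign}W\ge\mu\Big(\frac d8+\tau\zeta_*^+-2\tau\zeta_*^-\Big).$$

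*Proof* Two vertices of the same sign can both be compared with a vertex of the opposite sign. Hence there are $i,j$ with $w_iw_j<0$ and $|\zeta_i-\zeta_j|\ge d/2$. Let $x^*$ be the zero of $W$ on the edge joining them, and set $z'=z-(\min_k\zeta_k)W$. Then $|z'|\le6d\mu$ on $T$, and

$$|z'(x^*)|=|\zeta_i-\zeta_j|\frac{|w_iw_j|}{|w_i|+|w_j|}\ge\frac{d\mu}4.$$

Consequently there is $\xi\in\{-1,1\}$ such that $\xi z'\ge d\mu/8$ on $T'=x^*+(T-x^*)/100$. The asserted inequalities hold on $E=\{x\in T':\tau\mu<\xi W<2\tau\mu\}$.

The range of $\xi W$ on $T'$ contains $[-\mu/100,\mu/100]$ and is contained in $[-6\mu/100,6\mu/100]$. By the Brunn–Minkowski inequality, the derivative of $s\mapsto|T'\cap\{\xi W<s\}|$ has a concave square root on this range. Its integral is $|T'|$, so it is at least $c|T|/\mu$ on $[-\mu/200,\mu/200]$. This gives $|E|\ge c\tau|T|$. □

**Theorem 5.2** *For every open ball $B$ with $\bar B\subset\Omega$ there are constants $c_B,C_B>0$ with the following property. Let $F:\mathbb R\to\mathbb R$ be odd, continuous and non-decreasing, and let $M>0$ and $L$ satisfy*

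$$2\le L\le c_B/h,\qquad h^2F(M)\ge C_B\,ML^3(\log L)^{5/2}. \tag{5.1}$$

*Then there exist $a_0\in C_c^\infty(B)$ with $0\le a_0\le1$ and $|\operatorname{supp}a_0|\le C_Bh^3$, a control $u\in L^2(\Omega)$, and a discrete state $y_h$ for $f(x,s)=a_0(x)F(s)$, supported in $B$, such that*

$$X\le C_B\,ML(\log L)^{3/2},\qquad\|y_h\|_\infty\ge c_B\,ML^{3/2}(\log L)^{1/2}. \tag{5.2}$$

*Proof* Let $B=B(\bar x,3R)$, and take $c_B$ so small that $(L+1)h<R$. In this proof the constants may depend on $B$. We construct the state first and the coefficient last.

*Step 1. A chain of elements.* Fix a segment of length $Lh$ starting at $\bar x$. It meets at most $CL$ elements. Among these, choose a shortest sequence $T_1,\dots,T_N$ such that $\bar x\in T_1$, the other endpoint lies in $T_N$, and consecutive elements intersect. Then $L\le N\le CL$, consecutive elements share a vertex, and non-consecutive ones are disjoint. Let $U\subset B(\bar x,R)$ be their union and $K$ the set of indices of their vertices.

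For $j\ge2$, $T_j$ has a vertex in $T_{j-1}$ and a vertex belonging to no earlier element. We can therefore choose signs $\xi_i=\pm1$, $i\in K$, inductively so that both signs occur in every $T_j$.

We claim that

$$\|\nabla\Psi\|_2^2\ge\frac{cLh}{\log L}\qquad\text{if }\Psi\in H_0^1(\Omega)\text{ and }\Psi\ge1\text{ on }U. \tag{5.3}$$

For $k=1,\dots,\lfloor L\rfloor$, pick an element $T^k$ of the chain that meets the sphere $|x-\bar x|=kh$. Put $\varrho=\sum_k\chi_{T^k}/|T^k|$. The Newtonian potential $\mathcal N$ of $\varrho$ satisfies

$$\int_{\mathbb R^3}|\nabla\mathcal N|^2dx=\iint\frac{\varrho(x)\varrho(x')}{4\pi|x-x'|}\,dx\,dx'\le\sum_{k,l}\frac C{h(1+|k-l|)}\le\frac{CL\log L}h.$$

Since $\lfloor L\rfloor\le\int_\Omega\Psi\varrho\,dx=\int_\Omega\nabla\Psi\cdot\nabla\mathcal N\,dx$, the claim follows.

*Step 2. The profile of the state.* Let $a_S(y,z)=\int_\Omega S\nabla y\cdot\nabla z\,dx$. For $w\in\mathbb R^K$, let $Hw$ minimize $a_S(z,z)$ among the $z\in Y_h$ with $z_i=w_i$ for $i\in K$. The map $H$ is linear, and $a_S(Hw,e_i)=0$ for $i\notin K$. Comparison with $\sum_{i\in K}w_ie_i$ gives $a_S(Hw,Hw)\le Ch\sum_iw_i^2$. Thus $\Psi=H(1,\dots,1)$ and $\mathcal C=a_S(\Psi,\Psi)$ satisfy

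$$cLh/\log L\le\mathcal C\le CLh. \tag{5.4}$$

For $i\in K$ define

$$\omega_i=1+\sqrt L\,2^{-|x_i-\bar x|/h},\qquad w_i=\tfrac12\Psi(x_i)+\xi_i\omega_i,$$

and put $W=Hw$. Reversing all the signs $\xi_i$ if necessary, we have $a_S(\Psi,W)\ge\mathcal C/2$.

The sign of $w_i$ is $\xi_i$, and $\omega_i/2\le|w_i|\le3\omega_i/2$. For two vertices of one element, $\omega_i\le2\omega_k$. Hence $W$ satisfies the hypotheses of Lemma 5.1 on $T_j$ with $\mu_j=\min_{x_i\in T_j}|w_i|\ge1/2$. Furthermore,

$$\sum_{i\in K}w_i^2\le CL,\qquad\max_{T_1}|W|\ge\sqrt L/4. \tag{5.5}$$

By (5.4) and (5.5), we can fix $t=c_1/\log L$ with $t\,a_S(W,W)\le\mathcal C/4$. Put

$$V=\Psi-tW,\qquad q(z)=a_S(V,z)=\sum_{i\in K}q_iz_i\quad(z\in Y_h).$$

Then $a_S(V,V)\le\mathcal C\le C$ and $q(W)\ge\mathcal C/4$. From $|q_i|\le Ch^{1/2}\|\nabla V\|_{L^2(\operatorname{supp}e_i)}$ we get $\sum_iq_i^2\le Ch\mathcal C$. Therefore $\Sigma:=\sum_i|q_iw_i|\le C(Lh\mathcal C)^{1/2}$, and (5.4) gives

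$$q(W)\le\Sigma\le CLh,\qquad\Sigma\le C(\log L)^{1/2}q(W). \tag{5.6}$$

*Step 3. The control.* Fix $\psi\in C_c^\infty(B(\bar x,2R))$ with $\psi=1$ on $B(\bar x,R)$. Put $\hat V=1-V$ and $\hat y=I_h(\psi\hat V)$. Then $\hat y$ is supported in $B$, $\|\nabla\hat y\|_2\le C$, and $\hat y=tW$ on $U$. Since $q(z)=q(I_h(\psi z))$,

$$a_S(\hat y,z)+q(z)=a_S(I_h(\psi\hat V),z)-a_S(\hat V,I_h(\psi z)).$$

Every continuous piecewise linear $\varphi$ satisfies the superapproximation estimate $\|\nabla(\psi\varphi-I_h(\psi\varphi))\|_2\le Ch\|\varphi\|_{H^1(\Omega)}$. By the inverse inequality, we may thus omit both operators $I_h$ on the right at the cost of an error $C\|z\|_2$. What remains is

$$a_S(\psi\hat V,z)-a_S(\hat V,\psi z)=-\int_\Omega\big(\operatorname{div}(\hat VS\nabla\psi)+S\nabla\hat V\cdot\nabla\psi\big)z\,dx,$$

which is also bounded in absolute value by $C\|z\|_2$.

After an integration by parts, the antisymmetric part of $(a_{ij})$ acts as a bounded convection field. As $b$ is bounded, $|a(\hat y,z)-a_S(\hat y,z)|\le C\|z\|_2$. Hence there is $\hat u\in Y_h$ with $\|\hat u\|_2\le C$ and

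$$a(\hat y,z)+q(z)=\int_\Omega\hat uz\,dx\quad\forall z\in Y_h. \tag{5.7}$$

*Step 4. The coefficient.* By (5.6), we can fix $\tau=c_2L^{-1}(\log L)^{-1/2}$ such that $\tau\le1/400$ and $2N\tau\Sigma\le q(W)/16$. In particular, $N\tau\le1/16$. Set

$$\lambda=\frac{2M}{t\tau},\qquad y_h=\lambda\hat y,\qquad u=\lambda\hat u.$$

Then $X\le C\lambda$ and $\|y_h\|_\infty\ge\lambda t\sqrt L/4$, which gives (5.2). Consider the open set

$$O=\bigcup_{j=1}^N\{x\in\operatorname{int}T_j:\tau\mu_j<|W(x)|<2\tau\mu_j\}.$$

We have $|y_h|\ge M$ on $O$, and $|O|\le CN\tau h^3\le Ch^3$ by (2.4). In view of (5.7), it remains to prove that the vector $(\lambda q_i)_{i\in K}$ belongs to the convex set

$$\Big\{\Big(\int_Oa_0F(y_h)e_i\,dx\Big)_{i\in K}:\ a_0\in C_c^\infty(O),\ 0\le a_0\le1\Big\}.$$

Suppose that it does not. By separation in $\mathbb R^K$, there is $z=\sum_{i\in K}\zeta_iw_ie_i\ne0$ such that

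$$\lambda q(z)\ge\int_O(F(y_h)z)^+dx. \tag{5.8}$$

Let $\zeta_*=\min_K\zeta_i$, let $d_j$ be the oscillation of $\zeta_i$ over the vertices of $T_j$, and let $d=\sum_jd_j$. Since the chain is connected, $0\le\zeta_i-\zeta_*\le d$. Therefore

$$0\le q(z)\le\zeta_*q(W)+\Sigma d\le CLh\,(d+\zeta_*^+). \tag{5.9}$$

It follows that $\zeta_*^-\le\Sigma d/q(W)$, and so $2N\tau\zeta_*^-\le d/16$. Also $d+\zeta_*^+>0$, since otherwise $z=0$. Applying Lemma 5.1 on each $T_j$, we find

$$\begin{aligned}\int_O(F(y_h)z)^+dx&\ge c\tau h^3F(M)\sum_{j=1}^N\Big(\frac{d_j}8+\tau\zeta_*^+-2\tau\zeta_*^-\Big)^+\\&\ge c\tau h^3F(M)\Big(\frac d{16}+N\tau\zeta_*^+\Big)\ge c\tau^2Lh^3F(M)(d+\zeta_*^+).\end{aligned}$$

Together with (5.8) and (5.9), this gives $h^2F(M)\le C\lambda\tau^{-2}\le CML^3(\log L)^{5/2}$. For large $C_B$ this contradicts (5.1). □

The states just constructed have compact support, so infinitely many of them can be accommodated in a single equation.

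**Corollary 5.3** *The exponents in statements 1 and 2 of Corollary 4.3 are optimal in the following sense.*

1. *There is $f\in C^\infty(\bar\Omega\times\mathbb R)$, non-decreasing in its second variable and with $f(\cdot,0)=0$, and there are controls and discrete states on meshes $h_k\to0$, such that $\|y_{h_k}\|_\infty/(1+X_k)^\sigma\to\infty$ for every $\sigma<3/2$.*
2. *For every $m>1$ there is $a_0\in L^\infty(\Omega)$, $0\le a_0\le1$, such that the same holds for $f(x,s)=a_0(x)|s|^{m-1}s$ and every $\sigma<\sigma_m$.*

*Proof* Take disjoint balls $B_k$ with closures in $\Omega$. In $B_k$ we apply Theorem 5.2 with a function $F_k$, a mesh size $h_k\le1/k$ and $L=c_{B_k}/h_k$. Call the resulting coefficient $a_k$, and put $f(x,s)=\sum_ka_k(x)F_k(s)$. The $k$-th state vanishes outside $B_k$, so it is also a discrete state for $f$.

In the first case, take $M=k+1$. By (5.2), we can choose $h_k$ so small that $\|y_{h_k}\|_\infty\ge k(1+X_k)^{3/2-1/k}$. We then choose $F_k$ smooth, zero on $[-k,k]$, and so large at $M$ that (5.1) holds. The sum defining $f$ is finite for bounded $s$, so $f$ is smooth.

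In the second case, take $F_k(s)=|s|^{m-1}s$ and define $M$ by equality in (5.1). For fixed $k$ and $h_k\to0$, we have $M=L^{5/(m-1)+o(1)}$. Thus

$$1+X_k\le L^{\frac{m+4}{m-1}+o(1)},\qquad\|y_{h_k}\|_\infty\ge L^{\frac{m+4}{m-1}+\frac12+o(1)}.$$

The quotient of the two exponents tends to $\sigma_m$. Hence $\|y_{h_k}\|_\infty\ge k(1+X_k)^{\sigma_m-1/k}$ if $h_k$ is small enough. □

For linear equations, statement 3 of Corollary 4.3 is uniform in $h$ when $p\ge3/2$. The next result shows that this range and the exponent $1/6$ are optimal. It also shows that the factor $h^{-1/2}$ in (4.6) is attained, up to a logarithm, with a constant right-hand side.

**Corollary 5.4** *Let $f(x,s)=a_0(x)s$.*

1. *For $2\le L\le c/h$ there are $0\le a_0\in C_c^\infty(\Omega)$, a control and a non-zero discrete state such that, for all $1\le p\le\infty$,*
$$h^{2-3/p}\|a_0\|_p\le CL^3(\log L)^{5/2},\qquad\|y_h\|_\infty\ge c\,\frac{\sqrt L}{\log L}\,X.$$
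2. *There are $a_0\ge0$, belonging to $L^p(\Omega)$ for all $p<3/2$, and $u\in L^2(\Omega)$, both independent of $h$, such that the Galerkin solutions of $-\Delta y+a_0y=u$ satisfy $\limsup_{h\to0}\|y_h\|_\infty=\infty$.*
3. *For every small $h$ there is $0\le a_0\in C_c^\infty(\Omega)$ such that the Galerkin solution of $-\Delta y+a_0y=1$ satisfies $\|y_h\|_\infty\ge c\,h^{-1/2}/|\log h|$.*

*Proof* The first statement is Theorem 5.2 in a fixed ball, with $M=1$ and $F(s)=C_Bh^{-2}L^3(\log L)^{5/2}s$. The slope of $F$ is absorbed into $a_0$.

For the second, apply the first statement in disjoint balls $B_k$. Choose $L_k$ so that the quotient $\|y_{h}\|_\infty/X$ is at least $k$. Then choose $h_k\le1/k$ so small that the coefficient satisfies $\|a_k\|_{p_k}\le2^{-k}$, where $p_k=3/2-1/(k+1)$. This is possible because $3/p_k-2>0$. The function $a_0=\sum_ka_k$ has the required integrability. The discrete solution operator on $\mathcal T_{h_k}$ has norm at least $k$ from $L^2(\Omega)$ to $L^\infty(\Omega)$, and the uniform boundedness principle provides $u$.

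For the third, let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=\kappa$, with a constant $\kappa>0$ such that $\varphi\le1/2$. Its Galerkin approximations $\varphi_h$ converge uniformly, so $c\le\varphi_h\le1$ on a fixed ball $B$ for small $h$. In the proof of Theorem 5.2, take $\Psi=H((\varphi_h(x_i))_{i\in K})$. Step 2 remains valid, since $c\le\Psi\le1$ on $U$. Instead of Step 3, put $\hat y=\varphi_h-V$. Then $\hat y=tW$ on $U$, and (5.7) holds with $\hat u=\kappa$. Step 4, with the above $F$ and $L=c_B/h$, gives a coefficient for which $\hat y/\kappa$ is the Galerkin solution with right-hand side $1$. Finally, $\|\hat y\|_\infty\ge t\sqrt L/4$. □

In statements 2 and 3, the exact solution is bounded independently of $a_0$, by the maximum principle.

## 6 Application to the control problem (P)

Let $n\in\{2,3\}$, with $b$ as in Assumption 1. As in [5], we now suppose in addition that for every $M>0$ there is $\phi_M\in L^2(\Omega)$ such that

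$$|f(x,s_2)-f(x,s_1)|\le\phi_M(x)|s_2-s_1|\qquad\text{for }|s_1|,|s_2|\le M. \tag{6.1}$$

The discrete problem $(\mathcal P_h)$ of [5] minimizes $\mathcal J(y_h,u_h)$ over all pairs satisfying (2.1), where $u_h\in U_{\rm ad}$ is piecewise constant or continuous and piecewise linear. We use the following facts.

- The map $u\mapsto y_u$ is Lipschitz from bounded subsets of $L^2(\Omega)$ into $H_0^1(\Omega)\cap C(\bar\Omega)$ [4, Lemma 3.5].
- If $M\ge1+\|y_u\|_\infty$ and $h$ is small, there is exactly one discrete state with $\|y_h\|_\infty\le M$, and it satisfies (6.2) below. For fixed $M$, the threshold for $h$ and the constant are uniform for bounded $\|u\|_2$ [5, Theorem 3.7 and (3.21)].
- For small $h$, $(\mathcal P_h)$ has global solutions. They are bounded in $H_0^1(\Omega)\times L^2(\Omega)$, and every weakly convergent sequence of them with $h\to0$ converges strongly to an optimal pair of (P) [5, Theorem 4.1].

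**Theorem 6.1** *Assume (6.1). For every $R>0$ there are $C_R,h_R>0$, depending also on the data of (P), with the following properties. Every pair satisfying (2.1) and $\mathcal J(y_h,u)\le R$ has $\|y_h\|_\infty\le C_R$. If $h<h_R$, then $y_h$ is the only discrete state for $u$ with cost at most $R$, and*

$$\|y_u-y_h\|_2+h\|\nabla(y_u-y_h)\|_2+h^{n/2}\|y_u-y_h\|_\infty\le C_Rh^2. \tag{6.2}$$

*In particular, if global solutions $(\bar y_h,\bar u_h)$ of $(\mathcal P_h)$ converge weakly to $(\bar y,\bar u)$ in $H_0^1(\Omega)\times L^2(\Omega)$ as $h\to0$, then $\bar y_h\to\bar y$ in $C(\bar\Omega)$.*

*Proof* The bound on $\mathcal J$ gives a bound on $\|u\|_2$ and on $X$. By (6.1), $f(\cdot,\pm1)\in L^2(\Omega)$. Theorem 3.1 or Corollary 4.3 then bounds $\|y_h\|_\infty$ for every $h$. We can therefore choose $M$, independent of $h$ and of the pair, with $M\ge\max\{\|y_h\|_\infty,1+\|y_u\|_\infty\}$. The second fact above gives the uniqueness statement and (6.2).

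By the third fact, global solutions have bounded cost, $\bar u_h\to\bar u$ in $L^2(\Omega)$, and $\bar y=y_{\bar u}$. Hence, for a suitable $R$,

$$\|\bar y_h-\bar y\|_\infty\le C_Rh^{2-n/2}+\|y_{\bar u_h}-y_{\bar u}\|_\infty\longrightarrow0.\qquad\square$$
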